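# Optimal deviation bounds for spectrally contracting non-causal random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garnier and Langhendries proved deviation bounds for non-causal random fields with summable Lipschitz coefficients, and proposed to apply them to bidirectional networks under an operator norm condition. We find the best possible bounds when the equation contracts in ℓ², the innovations have a bounded effect and the loss is Lipschitz. Uniformly over neighbourhood sizes, the worst-case probability that a suitably normalized sum of n losses deviates by x·n^{3/4} has exact order 1/(x⁴ ln(2+x)), for x ≥ 1. For a fixed neighbourhood containing the window of the loss, a Hoeffding inequality holds without a logarithm. Its optimal variance factor grows like the square root of the neighbourhood size. The matching examples are wide networks with vector-valued activations and any contraction constant in [1/2, 1). Scalar linear autoregressions already reach the scale n^{3/4} up to a logarithm.

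## 1 Introduction

Generalization bounds for dependent data rest on concentration inequalities, and contraction is a convenient way to obtain them [Dedecker and Fan, 2015]. [Garnier and Langhendries, 2020, 2022] carried this approach to the non-causal fields of [Doukhan and Truquet, 2007], where each value depends on its neighbours on all sides. Their variance factor is n times a power of ln n and a power of the neighbourhood size. Their hypothesis asks that the Lipschitz coefficients of the individual neighbours sum to less than one.

Their motivating example is a bidirectional recurrent network, for which they propose instead to bound an operator norm of the weights. In Euclidean norm this is a different condition, because it allows cancellations between neighbours. With Gaussian innovations the difference is harmless. With bounded innovations, the case their moment hypothesis covers, we show that it changes the answer.

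If the neighbourhood size is unrestricted, the worst-case error of the empirical risk has order n^{-1/4} and a polynomial tail, which we determine up to an absolute constant. If the neighbourhood is fixed, we determine the optimal Hoeffding constant up to a factor depending on the lattice dimension. Both lower bounds hold for contraction constants in [1/2, 1).

Section 2 describes the model and Section 3 states the results. Section 4 constructs the solution. Section 5 studies the effect of resampling the innovations, and Section 6 deduces the upper bounds. Section 7 gives the examples.

## 2 Model

### 2.1 Probabilistic model

The field $(X_t)_{t\in\mathbb Z^\kappa}$ takes values in $\mathbb R^p$ with the Euclidean norm $|\cdot|$. The innovations $\xi=(\varepsilon_t)$ are i.i.d. in a measurable space $E$. For integers $\delta_i\ge1$, put
$$\mathcal B=\prod_{i=1}^\kappa\{-\delta_i,\dots,\delta_i\},\qquad n_B=\operatorname{Card}\mathcal B .$$
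We write $\|x\|^2=\sum_t|x_t|^2$, and $d_H$ for the Hamming distance. Constants $c,C,C_0,C_1,\dots$ are positive and absolute, while $c_\kappa,C_\kappa$ depend only on $\kappa$.

#### 2.1.1 Functional equation

For a measurable $F$, we consider
$$X_t=F\big((X_{t+s})_{s\in\mathcal B},\varepsilon_t\big),\qquad t\in\mathbb Z^\kappa, \tag{1}$$
abbreviated $X=\mathbf F(X,\xi)$.

**Spectral contraction (A₁).** There is $\rho\in(0,1)$ such that $\|\mathbf F(x,e)-\mathbf F(x',e)\|\le\rho\|x-x'\|$ for every $e\in E^{\mathbb Z^\kappa}$ and all $x,x'$ differing at finitely many sites.

**Bounded innovations (A₂).** There is $V>0$ such that $|F(y,a)-F(y,a')|\le V$ for all $y$ and all $a,a'\in E$.

By Young's inequality, (A₁) follows from $|F(y,a)-F(y',a)|\le\sum_s\lambda_s|y_s-y'_s|$ with $\sum_s\lambda_s\le\rho$. This is the pointwise form of the contraction in hypothesis (H₁) of [Garnier and Langhendries, 2020]. Their (H₂) bounds the $L^m$ norms of $\varepsilon-\varepsilon'$ uniformly in $m$, which forces the innovations to be bounded.

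#### 2.1.2 Example

A *network of norm at most $\rho$* is an equation
$$X_t=f\Big(\sum_{s\in\mathcal B\setminus\{0\}}A_sX_{t+s}\Big)+\varepsilon_t,\qquad \sup_\theta\Big\|\sum_sA_s\exp(i\,s\cdot\theta)\Big\|_{\rm op}\le\rho, \tag{2}$$
where $f:\mathbb R^p\to\mathbb R^p$ is 1-Lipschitz and $E\subset\mathbb R^p$ is finite. The supremum is the norm of the convolution layer on $\ell^2$; see [Sedghi et al., 2019]. So (A₁) holds, and (A₂) holds with $V=\operatorname{diam}E$.

**Remark 1.** Garnier and Langhendries ask that $\|A\|_{\rm op}+\beta<1$, where $A$ is the block row $(A_s)_s$ and $\beta$ scales the noise. In Euclidean norm this alone does not ensure a stationary solution. For example, summing $X_t=\frac12(X_{t-1}+X_{t+1})+\beta\varepsilon_t$ over $t$ would make the partial sums of the innovations tight. Condition (2) is stronger, since Parseval's identity gives $\|\sum_sA_sA_s^*\|_{\rm op}\le\rho^2$. All our examples therefore satisfy their condition after rescaling the noise.

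### 2.2 Setting for the deviation bounds

Let $\bar{\mathcal B},I\subset\mathbb Z^\kappa$ be finite and nonempty, let $n=\operatorname{Card}I$, and put
$$Y_t=\Phi\big((X_{t+s})_{s\in\bar{\mathcal B}}\big),\qquad S_I=\sum_{t\in I}Y_t .$$
When $\Phi$ is the loss incurred in predicting $X_t$ from its neighbours, $S_I/n$ is the empirical risk.

**Lipschitz loss (A₃).** The map $x\mapsto(\Phi((x_{t+s})_{s\in\bar{\mathcal B}}))_t$ is $L$-Lipschitz for $\|\cdot\|$, on pairs differing at finitely many sites.

If $|\Phi(y)-\Phi(y')|\le\sum_s|y_s-y'_s|$, then (A₃) holds with $L=\operatorname{Card}\bar{\mathcal B}$. In all our examples $\bar{\mathcal B}=\{0\}$ and $L=1$. The unit of deviation is
$$\sigma=\frac{LV}{1-\rho}.$$

## 3 Main results

### 3.1 Statements

We first recall the inequality of [McDiarmid, 1989]. If $h$ is a function of $N$ independent variables, and changing one variable moves $h$ by at most $a$, then for $\lambda\in\mathbb R$ and $x>0$,
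$$\mathbb E\exp(\lambda(h-\mathbb Eh))\le\exp(\lambda^2Na^2/8),\qquad \mathbb P(h-\mathbb Eh\ge x)\le\exp\big(-2x^2/(Na^2)\big). \tag{3}$$

Our first bound does not involve $\mathcal B$, $p$, $\kappa$ or the shape of $I$.

**Theorem 1.** *Assume (A₁)–(A₃). For all $x\ge1$,*
$$\mathbb P\big(|S_I-\mathbb ES_I|\ge x\,\sigma n^{3/4}\big)\le\frac{C}{x^4\ln(2+x)} .$$
*In particular $\operatorname{Var}S_I\le C\sigma^2n^{3/2}$.*

Both exponents and the logarithm are optimal.

**Theorem 2.** *Let $\rho\in[1/2,1)$, $n\ge1$, $x\ge1$ and $I=\{0,\dots,n-1\}$. There are a network on $\mathbb Z$ of norm at most $\rho$ and a 1-Lipschitz $\Phi:\mathbb R^p\to[0,2x\sigma n^{-1/4}]$, depending on $\rho,n,x$, such that*
$$\mathbb P\big(S_I-\mathbb ES_I\ge x\,\sigma n^{3/4}\big)\ge\frac{c}{x^4\ln(2+x)} .$$

For $x=n^{1/4}$, the loss is bounded by $2\sigma$ and the empirical risk is wrong by $\sigma$ with probability of order $1/(n\ln n)$. Any exponential inequality must therefore involve a further parameter. The next theorem gives the exact dependence on the neighbourhood size.

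**Theorem 3.** *Put $N_*=n_B(1-\rho)^{-\kappa}$.*

*(i) Assume (A₁)–(A₃) and $\bar{\mathcal B}\subset\mathcal B$. For all $x>0$,*
$$\mathbb P(|S_I-\mathbb ES_I|\ge x)\le2\exp\Big(-\frac{x^2}{C_\kappa\,\sigma^2\,n\sqrt{N_*}}\Big).$$

*(ii) For every $\kappa$, $\mathcal B$ and $\rho\in[1/2,1)$, there are a network of norm at most $\rho$ with two-valued innovations and a coordinate function $\Phi$ such that $\operatorname{Var}S_I\ge c_\kappa\sigma^2n\sqrt{N_*}$ for all large cubes $I$.*

The optimal variance factor is thus of order $L^2V^2\,n\sqrt{n_B}\,(1-\rho)^{-2-\kappa/2}$.

The networks in Theorems 2 and 3(ii) are wide, and their activations do not act coordinate by coordinate. The exponent $3/4$ needs neither feature.

**Theorem 4.** *Let $\rho\in(0,1)$, $n\ge C$ and $I=\{1,\dots,n\}$. There is a scalar equation $X_t=\sum_{s=1}^{\delta}a_sX_{t+s}+\varepsilon_t$, depending on $\rho$ and $n$, with uniform signs $\varepsilon_t$ and $\sup_\theta|\sum_sa_s\exp(is\theta)|\le\rho$, and there is $\omega>0$, such that $\Phi(y)=\omega^{-1}\sin(\omega y)$ gives*
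$$\operatorname{Var}S_I\ge c\rho^2\,n^{3/2}/\ln n .$$

This last equation is one-sided. So the exponent comes from the choice of norm, and does not require feedback.

### 3.2 Comparison with other inequalities

- **Summable coefficients.** For $\bar{\mathcal B}\subset\mathcal B$, the variance factor in [Garnier and Langhendries, 2022] is at most of order $n_B^6\,n(\ln n)^\kappa$ under their uniform contraction hypothesis. In the pointwise summable case, with a Lipschitz separable loss, (3) gives $\sigma^2n$ directly. Hence $\sqrt{N_*}$ is the exact cost of passing to (A₁). We do not treat their variants with contraction in a single $L^m$.

- **Gaussian innovations.** If $\varepsilon_t\sim\mathcal N(0,V^2\mathrm{Id})$ in (2), Gaussian concentration gives the factor $\sigma^2n$. See [Saha et al., 2025] for contractive cyclic models with Gaussian noise. Dimension-free Gaussian concentration is equivalent to a quadratic transport inequality [Gozlan, 2009], which fails for nondegenerate laws with finite support.

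- **Weak dependence.** Inequalities for fields are available in terms of single-site influences [El Machkouri et al., 2013], projective coefficients [Blanchard et al., 2024] or coding volumes [Chazottes et al., 2026]. The range and the single-site influences alone cannot yield Theorem 3(i). A moving sum of $N_*$ signs divided by $\sqrt{N_*}$ has bounded total squared influence, yet its variance factor is $N_*$. We use the effect of changing many innovations at once.

- **The discrete cube.** The closest earlier result is the classical non-convex 1-Lipschitz function of $N$ signs with fluctuations $N^{1/4}$ [Ledoux and Talagrand, 1991, Chapter 1], recalled in [Huang and Tikhomirov, 2021]. Lemma 3 is the standard matching bound, and Theorem 3(ii) builds that function into a network. These facts concern one function of a given number of variables, and its tails are light. Theorem 1 has no control on the number of variables, and rests on a vector inequality (Lemma 2). For a related vector result, on maps between Hamming cubes, see [Austin, 2013].

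## 4 Non-causal fixed point

Let $d(t,u)=\max_i|t_i-u_i|/\delta_i$. We use exponential weights in the manner of [Combes and Thomas, 1973].

**Lemma 1.** *Assume (A₁)–(A₃). For each $e$, the equation $x=\mathbf F(x,e)$ has a unique bounded solution $H(e)$. The map $H$ is measurable, uniformly bounded and commutes with shifts. Every stationary square-integrable solution of (1) equals $H(\xi)$ almost surely. For finite nonempty $\Lambda$,*
$$\sum_{t\in\Lambda}|Y_t(e)-Y_t(e')|^2\le4\sigma^2\sum_{u:\,e_u\ne e'_u}\rho^{\,d(u,\Lambda+\bar{\mathcal B})}. \tag{4}$$

*Proof.* Let $J$ be finite and $x,x'$ arbitrary. Replacing $x'$ by $x$ outside $J+\mathcal B$ does not change $\mathbf F(x',e)$ on $J$, so
$$\sum_{t\in J}|\mathbf F(x,e)_t-\mathbf F(x',e)_t|^2\le\rho^2\sum_{t\in J+\mathcal B}|x_t-x'_t|^2. \tag{5}$$
Fix a finite nonempty $\Lambda'$. Put $w_t=\rho^{d(t,\Lambda')}$ and $\|x\|_w^2=\sum_tw_t|x_t|^2$. For $h>0$ we have $\{w>h\}+\mathcal B\subset\{w>\rho h\}$. Taking $J=\{w>h\}$ in (5) and integrating over $h$ shows that $\mathbf F(\cdot,e)$ is $\sqrt\rho$-Lipschitz for $\|\cdot\|_w$.

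The space $\ell^2(w)$ does not depend on $\Lambda'$ and is shift invariant. It contains all bounded fields, including $\mathbf F(0,e)$, and almost every realization of a stationary square-integrable field. Banach's theorem gives a unique fixed point $H(e)$ in this space. It is measurable as a limit of Picard iterates, and commutes with shifts by uniqueness. By (A₂),
$$(1-\sqrt\rho)\,\|H(e)-H(e')\|_w\le V\Big(\sum_{u:\,e_u\ne e'_u}w_u\Big)^{1/2}.$$
The choice $\Lambda'=\{0\}$ shows that $H$ is uniformly bounded. For (4), take $\Lambda'=\Lambda+\bar{\mathcal B}$, localize (A₃) as in (5), and use $1-\sqrt\rho\ge(1-\rho)/2$. ∎

**Definition 1.** A family $(G_j)$ of measurable real functions on a product space is *admissible* if $\sum_j|G_j(e)-G_j(e')|^2\le d_H(e,e')$ for all $e,e'$.

By (4), the family $(Y_t/2\sigma)_{t\in\mathbb Z^\kappa}$ is admissible.

## 5 Resampling of the statistic $S_I$

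### 5.1 Finitely many innovations

Let $\zeta,\zeta'$ be independent copies of a vector with $N$ independent coordinates, and let $G=(G_j)$ be a finite admissible family. For $\omega\in\{\pm1\}^N$, set $\zeta^\omega_i=\zeta_i$ if $\omega_i=1$ and $\zeta^\omega_i=\zeta'_i$ otherwise. Put
$$g(\omega)=\tfrac12\big(G(\zeta^\omega)-G(\zeta^{-\omega})\big).$$
For fixed $\zeta,\zeta'$, the family $g$ is odd and admissible on the cube. For an independent uniform $\omega$, the vector $2g(\omega)$ has the law of $G(\zeta)-G(\zeta')$. In the next two proofs we condition on $\zeta,\zeta'$.

**Lemma 2.** *For all $u>0$,*
$$\sum_j\mathbb P\big(|G_j(\zeta)-G_j(\zeta')|>u\big)\le C_0N/u^4 .$$

*Proof.* Let $q_j=\mathbb P(g_j>u)\le\frac12$ and $Q(u)=\sum_jq_j$. For a set $J$ of indices, put
$$a_J=\#\{j\in J:g_j>2u\},\qquad b_J=\#\{j\in J:g_j>u\}.$$
Admissibility gives $a_J(\omega)\le b_J(\omega')+d_H(\omega,\omega')/u^2$. The function
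$$h_J(\omega)=\min_{\omega'}\big[b_J(\omega')+d_H(\omega,\omega')/u^2\big]$$
therefore satisfies $a_J\le h_J\le b_J$, and its differences are at most $u^{-2}$. By (3) with $\lambda=20$,
$$\mathbb E\exp\big(20(a_J-\mathbb Eb_J)\big)\le\exp(50N/u^4).$$
Average this over a random $J$ containing each index independently with probability $\alpha=\exp(-5)$. The left side becomes
$$\mathbb E\prod_j\Big(1-\alpha+\alpha\exp\big(20(\mathbf 1_{\{g_j>2u\}}-q_j)\big)\Big).$$
If $g_j>2u$, the $j$-th factor is at least $\alpha\exp(10)=\exp(5)$. Otherwise it is at least $\exp(-20\alpha q_j)$, by convexity. Jensen's inequality now gives
$$5Q(2u)-20\alpha Q(u)\le50N/u^4 .$$

We conclude as for a good-λ inequality. The number $\Theta=\sup_uu^4Q(u)$ is finite and satisfies $\Theta\le64\alpha\Theta+160N$. Since $64\alpha<\frac12$, we get $\Theta\le320N$. By symmetry, $\sum_j\mathbb P(|2g_j|>u)=2Q(u/2)\le10240N/u^4$. ∎

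**Lemma 3.** *A single admissible function satisfies $\mathbb E\exp(\lambda(G-\mathbb EG))\le\exp(C\lambda^2\sqrt N)$ for all $\lambda\in\mathbb R$.*

*Proof.* The sets $\{g\ge u\}$ and $\{g\le-u\}$ have equal probability. If they are nonempty, their Hamming distance is at least $4u^2$. The distance to the first set is then at least $2u^2$ below its mean on the first set, or at least $2u^2$ above its mean on the second. By (3), $\mathbb P(g\ge u)\le\exp(-8u^4/N)$.

So $g/N^{1/4}$ is symmetric and subgaussian with an absolute constant. Finally, Jensen's inequality gives $\mathbb E\exp(\lambda(G-\mathbb EG))\le\mathbb E\exp(2\lambda g)$. ∎

### 5.2 The whole lattice

From here until the end of Section 6.1, we rescale $\Phi$ so that $2\sigma=1$, and put
$$Z=(S_I-\mathbb ES_I)/n^{3/4}.$$
For $\tau\in(0,1]$, let $\xi^\tau$ be obtained from $\xi$ by resampling each innovation independently with probability $\tau$. A superscript $\tau$ denotes evaluation at $\xi^\tau$.

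We need one elementary fact. If $\mathbb P(|W|>u)\le(a/u)^4$ for all $u>0$, then $\mathbb E|W|\mathbf 1_A\le\frac43a\,\mathbb P(A)^{3/4}$ for every event $A$. Taking $A=\{|\mathbb E[W\mid\mathcal G]|>u\}$ gives, for every σ-field $\mathcal G$,
$$\mathbb P\big(|\mathbb E[W\mid\mathcal G]|>u\big)\le\big(4a/(3u)\big)^4. \tag{6}$$

**Lemma 4.** *For all $u>0$, we have $\mathbb P(|Z-Z^\tau|>u)\le C_1\tau/u^4$.*

*Proof.* We apply Lemma 2 to many translates of $I$, made disjoint by thinning. Let $T\subset\mathbb Z^\kappa$ contain each site with probability $1/(2n)$, independently of one another and of $(\xi,\xi^\tau)$. For every $t\in\mathbb Z^\kappa$, define
$$I_t=(I+t)\setminus\bigcup_{t'\in T\setminus\{t\}}(I+t'),\qquad G_t=n^{-1/2}\sum_{v\in I_t}Y_v,\qquad W_t=G_t(\xi)-G_t(\xi^\tau).$$
The sets $I_t$ with $t\in T$ are disjoint. By the Cauchy–Schwarz inequality, $(G_t)_{t\in T}$ is admissible for fixed $T$. Each $W_t$ has the law of $W_0$ and is independent of the event $\{t\in T\}$.

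Let $\Lambda_R=\{-R,\dots,R\}^\kappa$ and fix $u$. By (4) there is $\ell$, independent of $R$ and $T$, such that changing the innovations outside $\Lambda_{R+\ell}$ moves each $G_t$ with $t\in\Lambda_R$ by at most $u$. Let $\tilde\xi$ equal $\xi^\tau$ on $\Lambda_{R+\ell}$ and $\xi$ elsewhere.

Condition on $T$, on the set $U$ of resampled sites in $\Lambda_{R+\ell}$, and on $\xi$ outside $U$. Apply Lemma 2 with $N=\operatorname{Card}U$ and take expectations:
$$\frac{\operatorname{Card}\Lambda_R}{2n}\,\mathbb P(|W_0|>2u)\le\sum_{t\in\Lambda_R}\mathbb P\big(t\in T,\ |G_t(\xi)-G_t(\tilde\xi)|>u\big)\le\frac{C_0\,\tau\operatorname{Card}\Lambda_{R+\ell}}{u^4}.$$
Letting $R\to\infty$ gives $\mathbb P(|W_0|>u)\le32C_0\tau n/u^4$ for all $u>0$.

Each $v\in I$ belongs to $I_0$ with the same probability $\gamma=(1-\frac1{2n})^{n-1}\ge\frac12$. Hence $\mathbb E[W_0\mid\xi,\xi^\tau]=\gamma n^{1/4}(Z-Z^\tau)$, and (6) finishes the proof. ∎

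The logarithm in Theorem 1 comes from the next lemma. It is a version of small-set expansion for an arbitrary innovation law, obtained by the logarithmic Sobolev method of [Gross, 1975]. The proof is in Appendix A.

**Lemma 5.** *Let $\phi>0$ be bounded and measurable, with $\phi(e)\le3\phi(e')$ whenever $d_H(e,e')=1$. Then*
$$\mathbb E[\phi\,\phi^\tau]\le\mathbb E[\phi^2]\,\Big(\frac{(\mathbb E\phi)^2}{\mathbb E[\phi^2]}\Big)^{\tau/36}.$$

## 6 Deviation inequalities for $S_I$

### 6.1 Proof of Theorem 1

Let $q(v)=\mathbb P(|Z|\ge v)$. Since $Z=\mathbb E[Z-Z^1\mid\xi]$, Lemma 4 and (6) give $q(v)\le C_2/v^4$. As $Z$ is bounded,
$$\Theta=\sup_{v\ge6}\,q(v)\,v^4\ln v$$
is finite. It suffices to bound $\Theta$ by an absolute constant, so assume $\Theta\ge2$.

Choose $u\ge6$ with $q(u)u^4\ln u\ge\Theta/2$, and write $q=q(u)$. Because $\Theta\le2C_2\ln u$, we may assume that $u$ exceeds any given absolute constant. The choice of $u$ and the monotonicity of $(\ln v)/v$ give
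$$q\ge u^{-5},\qquad q(v)\le2q\,(u/v)^5\quad\text{for }6\le v\le u .$$

Define
$$\psi(z)=\big(\min(\max(|z|,6),u)/u\big)^6,\qquad\phi=\psi(Z).$$
The function $\psi$ is $(6/u)$-Lipschitz and $\ln\psi$ is 1-Lipschitz. By admissibility, one innovation moves $Z$ by at most $n^{-1/4}\le1$. So Lemma 5 applies to $\phi$. Moreover $\mathbb E\phi^2\ge q$, and
$$\mathbb E\phi\le(6/u)^6+\int_6^u6v^5u^{-6}q(v)\,dv\le C_3\,q,\qquad C_3=6^5+12 .$$
For large $u$ it follows that $(\mathbb E\phi)^2/\mathbb E\phi^2\le C_3^2C_2u^{-4}\le1/u$. With $\tau=36/\ln u\le1$, Lemma 5 gives $\mathbb E[\phi\phi^\tau]\le\frac12\mathbb E\phi^2$. Therefore
$$\mathbb E(\phi-\phi^\tau)^2\ge\mathbb E\phi^2\ge q .$$

On the other hand, for $\eta=1/(24C_3)$,
$$(\phi-\phi^\tau)^2\le6\eta(\phi+\phi^\tau)+\mathbf 1_{\{|Z-Z^\tau|>\eta u\}} .$$
Taking expectations and using Lemma 4, we find $q\le q/2+C_1\tau/(\eta u)^4$. Thus $\Theta\le2qu^4\ln u\le144C_1/\eta^4$. The variance bound follows by integrating the tail. ∎

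### 6.2 Proof of Theorem 3(i)

Let $K=\lceil1/(1-\rho)\rceil$, so that $\rho^K\le\exp(-1)$. Partition the lattice into the blocks
$$Q_b=\prod_i[b_iK\delta_i,(b_i+1)K\delta_i),\qquad b\in\mathbb Z^\kappa .$$
Each has $K^\kappa\prod_i\delta_i\le N_*$ sites. Put $n_b=\operatorname{Card}(I\cap Q_b)$.

We have $d(Q_a,Q_b+\bar{\mathcal B})\ge K(|a-b|_\infty-2)$. If $e,e'$ differ only in $Q_a$, then (4) and the Cauchy–Schwarz inequality in each block give
$$|S_I(e)-S_I(e')|\le\ell_a\sqrt{d_H(e,e')},\qquad \ell_a=2\sigma\sum_b\sqrt{n_b}\,\exp\big(1-\tfrac12|a-b|_\infty\big).$$
By Young's inequality, $\sum_a\ell_a^2\le C_\kappa\sigma^2n$.

Reveal the blocks one at a time. Given the earlier blocks, the martingale increment of $S_I$ at block $a$ is a centred function of the innovations in $Q_a$. Divided by $\ell_a$, it is admissible. Lemma 3 and bounded martingale convergence yield
$$\mathbb E\exp\big(\lambda(S_I-\mathbb ES_I)\big)\le\exp\Big(C\lambda^2\sqrt{N_*}\sum_a\ell_a^2\Big).$$
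Chernoff's bound concludes the proof. ∎

## 7 Lower bounds

### 7.1 From admissible families to networks

The next lemma is a converse to Lemma 1. Its proof is in Appendix B. Keep $K=\lceil1/(1-\rho)\rceil$ and put $\mathcal R=\prod_i\{-K\delta_i,\dots,K\delta_i\}$.

**Lemma 6.** *Let $\rho\in[1/2,1)$, and let $E$ be finite with at least two elements. Suppose that the functions $g_t(e)=g((e_{t+v})_{v\in\mathcal R})$, $t\in\mathbb Z^\kappa$, form an admissible family. Then there is a network with neighbourhood $\mathcal B$ and norm at most $\rho$, driven by the letters of $E$ coded as orthonormal vectors, whose solution has a coordinate*
$$o_t=\chi\,\sigma\,g_t(\xi),$$
*where $\sigma=\sqrt2/(1-\rho)$ and $\chi\ge c_\kappa$ is a constant.*

*Proof of Theorem 3(ii).* Take uniform signs as letters, and let $N=\operatorname{Card}\mathcal R\ge(2/3)^\kappa N_*$. Put
$$\Sigma_t=\sum_{v\in\mathcal R}\varepsilon_{t+v},\qquad g_t=\sqrt{(\Sigma_t)_+/(2N)} .$$
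This family is admissible, because $|\sqrt{a_+}-\sqrt{b_+}|^2\le|a-b|$ and each sign enters $N$ of the sums. If $u-\mathcal R\subset I$, then
$$\mathbb E\Big[\varepsilon_u\sum_{t\in I}g_t\Big]=\mathbb E[\Sigma_0g_0]=\frac{\mathbb E(\Sigma_0)_+^{3/2}}{\sqrt{2N}}\ge cN^{1/4}.$$
A large cube has at least $n/2$ such sites $u$. Bessel's inequality gives $\operatorname{Var}\sum_{t\in I}g_t\ge cn\sqrt N$. Apply Lemma 6 and let $\Phi$ be the coordinate $o$. ∎

### 7.2 Proof of Theorem 2

The idea is to let about $M$ intervals of length $n$ compete. Only the winner produces an output, equal to a multiple of the square root of its margin. Since winners are rare, this output can be large without violating admissibility.

**Construction.** Let $M$ exceed a large absolute constant and put $N=nM$. The letters are uniform on $E=\{\pm1\}^{\{0,\dots,M-1\}}$. Define
$$\zeta_j=\sum_{k=0}^{M-1}\varepsilon_{j+kn}(k),\qquad y_t=\sum_{j=t}^{t+n-1}\zeta_j .$$
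The $\zeta_j$ use disjoint sets of signs, so they are independent. The score $y_t$ is a sum of $N$ signs, one from each site of $[t,t+N)$. Put
$$m_t=\Big(\max_{|s-t|\le2n}y_s-\max_{2n<|s-t|\le N}y_s\Big)_+,\qquad g_t=\sqrt{\frac{m_t}{240\,n}} .$$

**Admissibility.** If $4n<|t-t'|\le N-2n$, the near window of each of $t,t'$ lies in the far window of the other. Then $m_t$ and $m_{t'}$ cannot both be positive. So any $\lceil N/2\rceil$ consecutive sites contain at most $4n+1\le5n$ sites with $m_t>0$. By stationarity,
$$\mathbb P(m_0>0)\le10/M\le\tfrac12 . \tag{7}$$

Changing the letter at $u$ moves $m_t$ by at most 4, and only when $t\in(u-2N,u+N]$. For two configurations $e,e'$, this interval contains at most $60n$ sites where $m_t(e)>0$ or $m_t(e')>0$. Summing over those sites only,
$$\sum_t|g_t(e)-g_t(e')|^2\le\frac1{240n}\sum_t|m_t(e)-m_t(e')|\le d_H(e,e') .$$

**The margin.** Let $\mu_k=\max_{kn\le s<(k+1)n}y_s$. Let $b$ be the least integer with $\mathbb P(\mu_0>b)\le1/(4M)$, so that $\mathbb P(\mu_0\ge b)>1/(4M)$. By (3), $\mathbb P(\mu_0>N/2)\le n\exp(-nM/8)\le1/(4M)$, and hence $b\le N/2$. Put
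$$\theta=(N\ln M)^{-1/2},\qquad D=\theta N/8 .$$
Then $8\le D\le N/4$ for large $M$. We claim that
$$\mathbb P(\mu_0\ge b+D)\ge c/M. \tag{8}$$

The variable $\mu_0$ is an increasing function of at most $2N$ signs. Turn each minus sign into a plus independently with probability $\theta$. The resulting signs are independent with mean $\theta$; call their law $\mathbb P_\theta$.

Suppose that $b\le\mu_0<b+D$ before this operation. A maximizing score is then at most $3N/4$, so it contains at least $N/8$ minus signs. The number of these that are turned is binomial with mean at least $D$. By Chebyshev's inequality it is at least $D/2$ with probability at least $\frac12$, and in that case the score rises by at least $D$. Hence
$$\mathbb P_\theta(\mu_0\ge b+D)\ge1/(8M).$$

With $\ell=\ln M$, the likelihood ratio satisfies
$$\|d\mathbb P_\theta/d\mathbb P\|_{L^\ell}\le\cosh(\ell\theta)^{2N/\ell}\le\exp(\ell\theta^2N)<3 .$$
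Hölder's inequality gives $\mathbb P(\mu_0\ge b+D)\ge(24M)^{-\ell/(\ell-1)}$, which proves (8).

**Conclusion.** The event that $\mu_k\le b$ for all $2\le|k|\le M$ has probability at least $\frac12$. It is independent of $\mu_0$, because the two involve different $\zeta_j$. On its intersection with the event in (8), every $t\in I$ has $m_t\ge D$.

Apply Lemma 6 with $\kappa=1$ and $\delta=2N$. With probability at least $c/M$,
$$o_t\ge c\,\sigma\,n^{-1/4}(M/\ln M)^{1/4}\quad\text{for all }t\in I .$$
Choose $M=\lceil C_4x^4\ln(2+x)\rceil$, with $C_4$ so large that the right side is at least $2x\sigma n^{-1/4}$. Take $\Phi=\min(o_+,2x\sigma n^{-1/4})$. On this event $S_I=2x\sigma n^{3/4}$, while (7) gives $\mathbb ES_I\le x\sigma n^{3/4}$. ∎

### 7.3 Proof of Theorem 4

Let $k_1,\dots,k_n$ be independent Bernoulli variables with mean $n^{-1/2}$, and put
$$P(\theta)=\sum_{s=1}^n(k_s-n^{-1/2})\exp(is\theta).$$
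The real and imaginary parts are sums of independent centred terms bounded by 1, with total variance at most $\sqrt n$. Also $|P'|\le n^2$. Bernstein's inequality on a grid of $n^2$ points gives a realization with
$$\sup|P|\le\Gamma:=Cn^{1/4}\sqrt{\ln n}.$$
Fix it. Let $j=\lceil2\Gamma/\rho\rceil$ and $\omega=2\pi j$, and define
$$\tilde X_t=\varepsilon_t+\frac1j\sum_{s=1}^n(k_s-n^{-1/2})\varepsilon_{t+s}.$$
Since $j$ and the $k_s$ are integers,
$$\sin(\omega\tilde X_t)=-\sin\Big(\vartheta\sum_{s=1}^n\varepsilon_{t+s}\Big),\qquad\vartheta=2\pi/\sqrt n .$$
The covariance of this variable with $\varepsilon_u$ vanishes unless $1\le u-t\le n$. In that case it equals $-\sin\vartheta\cos^{n-1}\vartheta$, which is at most $-c/\sqrt n$ for large $n$. Each $u\in[n/2+1,n]$ meets this condition for at least $n/2$ sites $t\in I$. By Bessel's inequality,
$$\operatorname{Var}\sum_{t\in I}\Phi(\tilde X_t)\ge cn^2/\omega^2\ge c\rho^2n^{3/2}/\ln n .$$

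It remains to approximate $\tilde X$ by an autoregression. Define the coefficients $a_s$ by
$$\hat a(\theta)=\sum_sa_s\exp(is\theta)=-\sum_{l=1}^{J}(-P(\theta)/j)^l .$$
They are supported in $\{1,\dots,Jn\}$, and $|\hat a|\le\rho$ because $|P/j|\le\rho/2$. As $J\to\infty$, the transfer function $1/(1-\hat a)$ of the solution $X$ tends uniformly to $1+P/j$. So $X_t\to\tilde X_t$ in $L^2$, and the variance bound holds for large $J$ with $c$ halved. ∎

## A Proof of Lemma 5

The conditional expectations of $\phi$ given finitely many innovations satisfy the same hypothesis and converge to $\phi$ in $L^2$. So we may assume that $\phi$ has finitely many variables. By continuity we may also assume $\tau<1$.

Let $P_s$ be the self-adjoint semigroup that resamples each variable at rate one, and put $\phi_s=P_s\phi$. Using the same resampling for $e$ and $e'$ shows that $\phi_s$ also satisfies the hypothesis. We have
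$$\mathbb E[\phi\phi^\tau]=\mathbb E\phi_s^2\quad\text{for }1-\tau=\exp(-2s),\qquad \frac{d}{ds}\mathbb E\phi_s^2=-2\sum_i\mathbb E\operatorname{Var}_i\phi_s,$$
where $\operatorname{Var}_i$ is the variance in the $i$-th variable.

Write $\operatorname{Ent}f=\mathbb Ef\ln(f/\mathbb Ef)$. If $g>0$ and $\sup g\le3\inf g$, then $\ln y\le y-1$ gives
$$\operatorname{Ent}(g^2)\le\frac{\operatorname{Var}(g^2)}{\mathbb Eg^2}\le\frac{4(\sup g)^2}{(\inf g)^2}\operatorname{Var}g\le36\operatorname{Var}g .$$
Entropy is subadditive on product spaces: $\operatorname{Ent}f\le\sum_i\mathbb E\operatorname{Ent}_if$ [Boucheron et al., 2013, Chapter 4]. Hence
$$\operatorname{Ent}(\phi_s^2)\le36\sum_i\mathbb E\operatorname{Var}_i\phi_s .$$

Put $h(s)=\ln\big(\mathbb E\phi_s^2/(\mathbb E\phi)^2\big)\ge0$. Jensen's inequality under the density $\phi_s^2/\mathbb E\phi_s^2$ gives $\operatorname{Ent}(\phi_s^2)\ge h(s)\,\mathbb E\phi_s^2$. Therefore $h'\le-h/18$, and
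$$h(s)\le(1-\tau)^{1/36}h(0)\le(1-\tau/36)\,h(0).$$
Exponentiating gives the lemma. ∎

## B Proof of Lemma 6

Put $r=\rho^2$ and $\nu=\sqrt{1-r^2}$. We first build a system
$$X_t=f\big((rX^k_{t+s_k})_k\big)+\varepsilon_t, \tag{9}$$
with $f$ 1-Lipschitz. Here the state is split into blocks $X^k$, and each block is read once, at its own shift $s_k\in\mathcal B$.

A *line* of length $\ell$ and displacement $w=s_1+\dots+s_\ell$ consists of blocks $z^1,\dots,z^\ell$. Its input is $z^1_t$, and $z^{j+1}_t=rz^j_{t+s_j}$. Its output at $t$ is $rz^\ell_{t+s_\ell}$, which equals $r^\ell$ times its input at $t+w$. Let $\mathcal W=\mathcal R+\mathcal R$. Every point of $\mathcal R$ is a sum of $K$ elements of $\mathcal B$, and every point of $\mathcal W$ is a sum of $2K$ of them. Below, $|\mathcal R|$ and $|\mathcal W|$ denote cardinalities.

1. **Input.** A block $a\in\mathbb R^E$ obeys $a_t=r(ra_t)+\varepsilon_t$, so $a_t=\varepsilon_t/\nu^2$. No other block receives noise.

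2. **Gathering.** For each $w\in\mathcal W$, feed $\nu|\mathcal W|^{-1/2}(ra_t)$ into a line of length $2K$ and displacement $w$. The outputs at $t$ form the vector $(\gamma\varepsilon_{t+w})_{w\in\mathcal W}$, where $\gamma=r^{2K+1}\nu^{-1}|\mathcal W|^{-1/2}$.

3. **Evaluation.** By admissibility, the map $(\gamma e_w)_{w\in\mathcal W}\mapsto(\gamma g_v(e))_{v\in\mathcal R}$ is 1-Lipschitz on its finite domain. Kirszbraun's theorem extends it to a 1-Lipschitz map between the ambient Euclidean spaces. Apply the extension to the outputs of step 2. Feed its component $v$ into a line of length $K$ and displacement $-v$. Each of these lines has output $r^K\gamma g_t(\xi)$ at $t$.

4. **Output.** A scalar block obeys $o_t=r(ro_t)+\nu|\mathcal R|^{-1/2}U_t$, where $U_t$ is the sum of the outputs of step 3.

Since $r^2+\nu^2=1$, steps 1 and 2 together act isometrically on $ra_t$, and step 4 is a linear form of norm one. These two maps, the map of step 3 and the identities inside the lines have disjoint inputs and disjoint outputs. So $f$ is 1-Lipschitz. The field just described is a bounded solution of (9), and
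$$o_t=\frac{r^{3K+1}}{\nu^2}\Big(\frac{|\mathcal R|}{|\mathcal W|}\Big)^{1/2}g_t(\xi).$$
For $\rho\ge\frac12$ we have $r\ge\frac14$, $r^K\ge\frac1{64}$ and $\nu^2\le4(1-\rho)$. Also $|\mathcal R|/|\mathcal W|\ge2^{-\kappa}$. So the coefficient is at least $c_\kappa\sigma$.

Finally, (2) does not allow zero shifts. Let $\mathbf u=(1,0,\dots,0)$. For each block with $s_k=0$, add a relay block $\tilde X^k_t=\rho X^k_{t+\mathbf u}$, and let $f$ read $\rho\tilde X^k_{t-\mathbf u}=rX^k_t$ instead. The activation remains 1-Lipschitz. Every block is now read once at a nonzero shift, so $\sum_sA_s\exp(i\,s\cdot\theta)$ is diagonal with entries of modulus $\rho$ or $\rho^2$. This is a network of norm at most $\rho$, and by Lemma 1 the bounded field constructed above is its solution. ∎
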